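\documentclass[fleqn,a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\begin{document}

\title{\textbf{How Much Farsightedness Does\\ Strategy-Proof Matching Need?}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We fix the priorities of a one-to-one matching problem and look for the least $K$ such that some strategy-proof mechanism selects from a horizon-$k$ vNM stable set at every preference profile and for every $k\geq K$. For every priority structure we determine $K$ up to a factor of three and an additive constant, and Top Trading Cycles (TTC) is optimal to that accuracy. If the priorities admit a trading cycle of $\Gamma\geq 3$ agents, then $K\geq\log_2\Gamma+2$. We construct priorities for which $K=(3+o(1))\log_2\Gamma$. The linear bound of Atay, Mauleon and Vannetelbosch can therefore be made logarithmic for some priorities, and sublogarithmic for none.
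\end{abstract}

\section{Introduction}

When objects are allocated by priority, an agent may claim an object she does not want because the reactions to her claim will free one that she does want. Whether she does so depends on how many reactions she foresees. Atay, Mauleon and Vannetelbosch (2022a, 2025) model this with the horizon-$k$ vNM stable set, in which agents move one at a time and look $k$ steps ahead. They prove that the Top Trading Cycles (TTC) matching forms such a set on its own for every $k\geq 3\gamma-1$, where $\gamma$ counts the agents in the largest trading cycle, and they lower this bound to $2\gamma+1$.\footnote{See Theorem 1 and Section 6.1 of Atay, Mauleon and Vannetelbosch (2022a), whose definitions we use. If coalitions can move at once, three steps are enough (Atay, Mauleon and Vannetelbosch, 2022b).} They recommend combining strategy-proofness with this kind of stability.

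Must the horizon grow with the trading cycles? Could another strategy-proof mechanism, or well-chosen priorities, make do with much less? We fix the priority structure $F$ and let $\kappa(F)$ be the least $K$ such that some strategy-proof mechanism selects a member of some horizon-$k$ vNM stable set, at every preference profile and for every $k\geq K$. This is the problem of a designer who knows only a lower bound on the agents' foresight. Her mechanism may be tailored to $F$, efficiency is not imposed, and the stable sets need not be singletons. Agents may declare objects unacceptable.

We show that $\kappa(F)$ is governed by one number, the \emph{depth} $\lambda(F)$, which counts the successive displacements that may be needed to free an object. Depth one is the acyclicity condition of Kesten (2006). For every other priority structure,
\[
\lambda(F)+2\;\leq\;\kappa(F)\;\leq\;3\lambda(F)+3,
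\]
and TTC delivers the upper bound. Neither coefficient of $\lambda(F)$ can be improved. The lower bound arises because strategy-proofness forces a mechanism to execute a trade even when the traders reject the objects that they bring to it. One outsider can then upset the trade, and repairing it takes at least $\lambda(F)+2$ steps.

Next, we compare depth with $\Gamma(F)$, the size of the largest trading cycle that $F$ admits. We prove that $\lambda(F)\geq\log_2\Gamma(F)$ for every $F$. We construct priorities for which equality holds and $\kappa(F)=(3+o(1))\log_2\Gamma(F)$. Such priorities are exceptional. With $n$ agents and $n$ objects, $\kappa(F)$ is of order $n$ for existing tenants with a common tie-breaker, and with high probability for uniformly random priorities.

For Pareto efficient mechanisms our lower bounds hold one horizon at a time. Without efficiency they do not: for $k\geq4$, the Deferred Acceptance (DA) matching forms a horizon-$k$ vNM stable set whenever it leaves $k-1$ objects unassigned.

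Our results add to the senses in which TTC is best among strategy-proof mechanisms. Abdulkadiro\u{g}lu, Che, Pathak, Roth and Tercieux (2020) and Do\u{g}an and Ehlers (2022) compare it with other efficient mechanisms by myopic instability, whereas we compare by the foresight required. Do\u{g}an and Ehlers (2023) give a farsighted foundation for efficiency-adjusted DA, which is manipulable. Troyan, Delacr\'etaz and Kloosterman (2020) base another stability notion on chains of reassignments.

Our proofs borrow two ideas. The upper bound reschedules the moves of Atay, Mauleon and Vannetelbosch (2022a), in which agents claim objects only to vacate them. The lower bound uses a truncation argument in the manner of Ma (1994), together with a form of the mutual best property of Morrill (2013).

Section 2 sets out the model. Section 3 recalls TTC and defines depth. Section 4 defines stability. Section 5 contains the main results. Section 6 treats random priorities and a single horizon, and concludes.

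\section{Priority-based matching problems}

A problem $\langle I,S,P,F\rangle$ has a set $I$ of $n\geq2$ agents and a set $S$ of $m\geq1$ objects. Agent $i$ has a strict preference $P_i$ over $S\cup\{i\}$, where $i$ stands for being unassigned. Object $s$ is \emph{acceptable} to her if $sP_ii$. Each object $s$ has a strict priority order $F_s$ over $I$, and $i$ \emph{outranks} $j$ at $s$ if she comes before $j$ in $F_s$.

A matching $\mu$ gives each agent $i$ a match $\mu(i)\in S\cup\{i\}$, and gives no object to two agents. Let $\mathcal M$ be the set of matchings. A matching is \emph{individually rational} if nobody holds an unacceptable object. It is \emph{Pareto efficient} if no matching makes someone better off and nobody worse off. It is \emph{stable} if it is individually rational and every object that an agent prefers to her match is held by someone who outranks her there. The DA matching $\mu^D$ is the stable matching that all agents like best (Gale and Shapley, 1962).

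We fix $I$, $S$ and $F$. A \emph{mechanism} $\varphi$ assigns a matching to every preference profile. It is \emph{strategy-proof} if no agent ever obtains a better match by changing her own report. It is Pareto efficient if all its outcomes are.

\section{The Top Trading Cycles algorithm and depth}

In each round of TTC, every remaining agent points to her best remaining acceptable object, or to herself if there is none. Every remaining object points to its highest-priority remaining agent. The agents in each cycle receive what they point to and are removed with it. The outcome is denoted by $\mu^T$, and $\gamma$ is the largest number of agents in a cycle. TTC is Pareto efficient, and both TTC and DA are strategy-proof (see Abdulkadiro\u{g}lu and S\"onmez, 2003).

A \emph{trading group} is a set $X$ of agents, each $i\in X$ having an object $o(i)$ at which she outranks the rest of $X$. Let $\Gamma(F)$ be the largest size of a trading group. This is also the maximum of $\gamma$ over all profiles. Indeed, the agents of a cycle that contains an object form a trading group. Conversely, order a trading group cyclically. It becomes a TTC cycle when each member accepts only the next member's object and the other agents accept nothing.

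\begin{definition}
A \emph{chain} is a list $(v_0,s_1,v_1,\ldots,s_r,v_r)$ of distinct agents and distinct objects, with $r\geq1$, such that $v_{j-1}$ outranks all other agents of the list at $s_j$, for $j=1,\ldots,r$. For $j\geq1$, draw an arc $v_a\to v_j$ whenever $v_a$ outranks $v_j$ at $s_j$. The \emph{depth} of the chain is the number of arcs on a shortest directed path from $v_0$ to $v_r$. The depth $\lambda(F)$ of $F$ is the largest depth of a chain.
\end{definition}

Think of $v_j$ as holding $s_j$ and of $v_0$ as unassigned. The depth is the least number of successive displacements by which $v_0$ can have $v_r$ evicted. It is at most $r$, and $\{v_0,\ldots,v_{r-1}\}$ is a trading group, so $\lambda(F)\leq\Gamma(F)$.\footnote{A chain has depth at least two exactly when $v_r$ outranks $v_0$ at $s_r$. Then $v_{r-1},v_r,v_0$ are ranked in this order at $s_r$, while $v_0$ outranks the other two at $s_1$. This is a cycle in the sense of Kesten (2006), and any such cycle is a chain of depth two. So $\lambda(F)=1$ if and only if $F$ is Kesten-acyclic.}

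\section{Horizon-$k$ vNM Stable Set}

An agent can make two kinds of \emph{move}. She can \emph{leave} her object. She can also \emph{take} another object, giving up any she holds, if it is vacant or she outranks its holder there. That holder is \emph{displaced} and becomes unassigned.

\begin{definition}
A \emph{horizon-$k$ improving path} is a sequence of distinct matchings $\mu_0,\ldots,\mu_L$, with $L\geq1$, in which each step $t$, from $\mu_{t-1}$ to $\mu_t$, is a move by an agent $i$ such that
\[
\mu_{\min\{t+k-1,L\}}(i)\;P_i\;\mu_{t-1}(i).
\]
Let $\phi_k(\mu)$ be the set of end points of such paths from $\mu$. A set $V\subseteq\mathcal M$ is a \emph{horizon-$k$ vNM stable set} if (IS) $\phi_k(\mu)\cap V=\emptyset$ for all $\mu\in V$, and (ES) $\phi_k(\mu)\cap V\neq\emptyset$ for all $\mu\notin V$.
\end{definition}

An agent never moves while she has her best match. For $k\geq\#\mathcal M$ every mover looks at the end of the path. We then speak of \emph{farsighted} paths and stable sets, and write $\phi_\infty$.

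\begin{definition}
A mechanism is \emph{horizon-$k$ stable} if its outcome at every profile belongs to some horizon-$k$ vNM stable set. It is \emph{farsightedly stable} if this holds for $k\geq\#\mathcal M$. We let $\kappa(F)$ be the least $K\geq1$ such that some strategy-proof mechanism is horizon-$k$ stable for all $k\geq K$.
\end{definition}

\section{Main Results}

\begin{theorem}\label{T1}
Let $F$ be a priority structure of depth $\lambda$.
\begin{itemize}
\item[(i)] At every profile, $\{\mu^T\}$ is a horizon-$k$ vNM stable set for all $k\geq\min\{3\lambda,\gamma\}+3$.
\item[(ii)] Let $\lambda\geq2$ and $k\leq\lambda+1$. A strategy-proof mechanism that is Pareto efficient or farsightedly stable cannot be horizon-$k$ stable.
\end{itemize}
In particular, $\lambda+2\leq\kappa(F)\leq3\lambda+3$ whenever $\lambda\geq2$.
\end{theorem}

\begin{proof}[Proof of (i)]
Only (ES) needs proof. Put $K=\min\{3\lambda,\gamma\}+3$. From any $\mu\neq\mu^T$ we construct a sequence of moves that ends at $\mu^T$ and has the following property.
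\begin{itemize}
\item[($*$)] The mover at step $t$ strictly prefers her TTC match to her match before that step. She has her TTC match at every matching of index at least $t+K-1$.
\end{itemize}
Cutting out the moves between two occurrences of a matching preserves ($*$). We may therefore make the matchings distinct, and the result is a horizon-$k$ improving path for every $k\geq K$.

We treat the TTC cycles one by one, in the order in which they form. Agents and objects of cycles already treated are never touched again. Hence a member of the current cycle who does not have her TTC match strictly prefers it to what she has. An agent who points to herself simply leaves her object, if she has one. Consider any other cycle, and let $o(i)$ be the object that points to its member $i$. At $o(i)$, agent $i$ outranks all other untreated agents.

\medskip\noindent\emph{Step 1. Segments.} Call a member \emph{served} if she holds her TTC object when we turn to the cycle. If all are served, there is nothing to do. Otherwise, order the members cyclically so that each $i$ is followed by the agent whose TTC object is $o(i)$. Cut this order just before each unserved agent. We obtain $p\geq1$ segments, each consisting of an unserved agent followed by zero or more served agents.

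The objects of a segment are the objects $o(i)$ of its agents. Let $u_l$ be the first agent of segment $l$, and let $g_l$ be the object that points to its last agent. Number the segments so that $\mu^T(u_l)=g_{l+1}$, where $g_{p+1}=g_1$.

\medskip\noindent\emph{Step 2. Two blocks of moves for each segment.} Block $A_l$ makes $g_l$ vacant. If $g_l$ is vacant when the block starts, nobody moves. If $u_l$ holds it, she leaves. In these two cases put $e_l=1$ and $w_0=u_l$.

Otherwise $g_l$ is held by an untreated agent $x$ outside the segment. The segment and its objects, followed by $x$, form a chain. Choose a shortest path
\[
u_l=w_0\to w_1\to\cdots\to w_{e_l}=x
\]
in this chain. For $j=0,\ldots,e_l-1$ in turn, $w_j$ takes the object held by $w_{j+1}$. Then $w_{e_l-1}$ leaves $g_l$. There is one exception: if $p=1$ and this path has a single arc, the first move already completes the cycle and we stop there.

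In block $B_l$, agents $w_0,\ldots,w_{e_l-1}$ take their TTC objects in this order. Thus $A_l$ has at most $e_l+1$ moves and $B_l$ has $e_l$ moves. The number $e_l$ exceeds neither $\lambda$ nor the number of agents in segment $l$.

\medskip\noindent\emph{Step 3. The schedule.} We run the blocks in the order
\[
A_1,\;A_2,\,B_1,\;A_3,\,B_2,\;\ldots,\;A_p,\,B_{p-1},\;B_p,
\]
which is $A_1,B_1$ if $p=1$. Movers take only objects of their own segment, except when $u_l$ takes $g_{l+1}$ at the start of $B_l$. By then $g_{l+1}$ has been made vacant, and it has stayed so. It follows that the served agents of segment $l$ are still in place when $A_l$ starts. In $B_l$, the move of $w_{j-1}$ vacates the TTC object of $w_j$. So all moves are feasible, and they complete the cycle.

No agent moves while holding her TTC object, and nobody is disturbed after her move in $B_l$. If $w_j$ moves in $A_l$, her first move is move $j+1$ of $A_l$ and her last is move $j+1$ of $B_l$. The only blocks between $A_l$ and $B_l$ are $B_{l-1}$, if $l>1$, and $A_{l+1}$, if $l<p$. With $e_0=e_{p+1}=0$, her moves therefore lie within
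\[
(e_l+1)+e_{l-1}+(e_{l+1}+1)+1\;\leq\;K
\]
consecutive steps. This proves ($*$).
\end{proof}

Part (ii) is the case $p=1$ of the next lemma. Call chains \emph{separated} if they have no agent in common and, at every object of each chain, the agents of that chain outrank the agents of all the others. Separated chains have no object in common.

\begin{lemma}\label{L1}
Suppose that $F$ has $p\geq1$ separated chains, each of depth at least $d\geq2$. Let $\varphi$ be strategy-proof and horizon-$k$ stable, and let it be Pareto efficient or farsightedly stable. Then
\[
k\geq d+2\qquad\text{and}\qquad k>\Big(3-\frac{4}{p+1}\Big)d.
\]
\end{lemma}

\begin{proof}
Let $u_l$, $x_l$ and $g_l$ be the first agent, the last agent and the last object of chain $l$, with indices modulo $p$. Agent $x_{l+1}$ outranks $u_l$ at $g_{l+1}$. This follows from $d\geq2$ if $p=1$, and from separation otherwise.

Let $R$ consist of the agents of the chains other than $x_1,\ldots,x_p$. For $i\in R$, let $o(i)$ be the object that follows $i$ in her chain. Let $\tau(i)$ be the object that precedes her, with $\tau(u_l)=g_{l+1}$. Write $\omega$ for the matching that gives each $i\in R$ the object $o(i)$, and $\tau$ for the one that gives her $\tau(i)$. Both leave all other agents unassigned. They differ by a single cyclic exchange among all members of $R$. Hence:
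\begin{itemize}
\item[($**$)] If every $i\in R$ holds $\tau(i)$ or $o(i)$, then either all hold $\tau(i)$ or all hold $o(i)$.
\end{itemize}

For $Q\subseteq R$, define the profile $P^Q$ as follows. An agent $i\in Q$ accepts only $\tau(i)$. An agent $i\in R\setminus Q$ ranks $\tau(i)$ first and $o(i)$ second, and accepts nothing else. Agent $x_l$ accepts only $g_l$. Agents outside the chains accept nothing. Unacceptable objects are ranked in some fixed order.

\medskip\noindent\emph{Step 1. The outcomes of $\varphi$ are individually rational.} This is clear under Pareto efficiency. We show that it holds for every member $\mu$ of a farsighted stable set $V$. Suppose that $i$ holds an unacceptable object at $\mu$, and let $\mu'$ result from her leaving. By (IS), $\mu'\notin V$, so a farsighted path leads from $\mu'$ to some $\mu''\in V$. If $i$ moves on this path, she is unassigned just before her first move. Whether or not she moves, she is at least as well off at $\mu''$ as when unassigned, so $\mu''(i)P_i\mu(i)$. Put $\mu$ in front of the path or, if the path visits $\mu$, keep only the part from $\mu$ onward. This gives $\mu''\in\phi_\infty(\mu)$, contrary to (IS).

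\medskip\noindent\emph{Step 2. At $P^Q$, each $i\in R\setminus Q$ receives $\tau(i)$ or $o(i)$.} By strategy-proofness, it suffices to show that she receives $o(i)$ when she reports it as her only acceptable object. Let $\mu$ be the outcome of that report, and let $V$ be a horizon-$k$ vNM stable set that contains it.

The agents who outrank $i$ at $o(i)$ are outside the chains. They are unassigned by Step 1, and they never move. If $\mu(i)\neq o(i)$, then $i$ can take $o(i)$, and she keeps it along every improving path from the resulting matching $\mu'$. By (IS), $\mu'\notin V$, so a horizon-$k$ improving path leads from $\mu'$ into $V$. Putting $\mu$ in front gives another such path, contrary to (IS).

\medskip\noindent\emph{Step 3. $\varphi(P^\emptyset)=\tau$.} By Steps 1 and 2 and ($**$), the outcome is $\tau$ or $\omega$. Since $\tau$ Pareto dominates $\omega$, it remains to show that no farsighted stable set $V$ contains $\omega$.

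Suppose that $\omega\in V$. From $\omega$, the members of $R$ can leave one by one and then take their first choices. So $\tau\in\phi_\infty(\omega)$, and $\tau\notin V$. By (ES), a farsighted path leads from $\tau$ to some $\mu\in V$. Its first mover is some $x_l$, because everyone else has her best match. Thus $\mu(x_l)=g_l$. Since $\mu$ is individually rational and $R$ accepts only $\#R$ objects in all, among them $g_l$, some member of $R$ is unassigned at $\mu$.

Starting from $\mu$, repeatedly let an unassigned $i\in R$ take $o(i)$. This is feasible, and she is never displaced afterwards. The process stops with all of $R$ assigned and at least one member holding $o(i)$. By ($**$), it stops at $\omega$. Every mover was unassigned and ends with an acceptable object. So $\omega\in\phi_\infty(\mu)$, contrary to (IS).

\medskip\noindent\emph{Step 4. $\varphi(P^Q)=\tau$ for all $Q$.} We use induction on $\#Q$. Let $Q\neq\emptyset$. Each $i\in Q$ receives $\tau(i)$ at $P^{Q\setminus\{i\}}$, and hence also at $P^Q$ by strategy-proofness. Steps 1 and 2 and ($**$) now give $\varphi(P^Q)=\tau$.

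\medskip
From now on the profile is $P^R$, at which each agent of the chains accepts exactly one object. Let $V$ be a horizon-$k$ vNM stable set that contains $\tau$. From $\tau$, let each $x_l$ in turn take $g_l$, and call the result $\nu$. Then $\nu\in\phi_k(\tau)$, so $\nu\notin V$. By (ES), some horizon-$k$ improving path starts at $\nu$. We fix one and examine its timing.

\medskip\noindent\emph{Step 5. The first inequality.} At $\nu$ the agents $u_l$ are unassigned, and every other agent of a chain holds the object that precedes her. Everybody except the $u_l$ has her best match, and so cannot move before being displaced. Every mover is therefore unassigned just before her first move. If that move is at step $t$, she must take her acceptable object by step $t+k-1$.

Suppose that $u_l$ moves, for the first time at step $T_l$. She takes $g_{l+1}$ by step $T_l+k-1$, so $x_{l+1}$ is displaced earlier. Consider the first displacement of any agent of chain $l+1$. By separation, the agent who displaces her belongs to that chain, and has an arc to her. That agent is either $u_{l+1}$ or was herself displaced earlier. Tracing back from $x_{l+1}$ gives a path
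\[
u_{l+1}=w_0\to w_1\to\cdots\to w_e=x_{l+1},\qquad e\geq d,
\]
where $w_j$ is first displaced by $w_{j-1}$, at step $D_j$, and $D_1<\cdots<D_e$. In particular $u_{l+1}$ moves, and $D_e\geq T_{l+1}+d-1$.

Until $g_{l+1}$ first becomes vacant, each of its holders outranks $u_l$. It becomes vacant no earlier than step $D_e+1$, so $u_l$ takes it no earlier than step $D_e+2$. Therefore
\begin{equation}\label{E1}
D_e\leq T_l+k-3\qquad\text{and}\qquad T_{l+1}\leq T_l+(k-d-2).
\end{equation}
Some $u_l$ makes the first move of the path, so all of them move. Summing the second inequality over $l$ gives $k\geq d+2$.

\medskip\noindent\emph{Step 6. The second inequality.} Some $T_l$ equals $1$. By (\ref{E1}), every $T_l$ is then at most $T=1+(p-1)(k-d-2)$. In each chain, the agents $w_0,\ldots,w_{e-1}$ make their displacing moves by step $T+k-3$. They therefore take their acceptable objects by step $T+2k-4$.

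For each of them these are two different moves. For $j\geq1$, agent $w_j$ accepts $\nu(w_j)$ and not $\nu(w_{j+1})$. Agent $w_0=u_{l+1}$ cannot displace $x_{l+2}$ from $g_{l+2}$. Counting moves over all chains gives $2pd\leq T+2k-4$, that is,
\[
(p+1)k\geq(3p-1)d+2p+1.
\]
The second inequality follows.
\end{proof}

\begin{corollary}
Fix any priority structure. If some strategy-proof mechanism is horizon-$k$ stable for all $k\geq K$, then $\{\mu^T\}$ is a horizon-$k$ vNM stable set at every profile for all $k\geq\max\{3K-3,6\}$.
\end{corollary}

Example \ref{Ex1} illustrates Theorem \ref{T1} and shows that its lower bound can be tight up to two steps.

\begin{example}\label{Ex1}
Let $I=\{i_1,\ldots,i_n\}$ and $S=\{s_1,\ldots,s_n\}$, with $n\geq3$. Agent $i_j$ is the existing tenant of $s_j$ and has top priority there. At each object the other agents follow in the common order $i_n,i_{n-1},\ldots,i_1$. In the chain $(i_1,s_1,i_2,\ldots,s_{n-1},i_n)$, the only arc into $i_{j+1}$ from an earlier agent comes from $i_j$. So $\lambda(F)=n-1$, and Theorem \ref{T1} gives $n+1\leq\kappa(F)\leq n+3$.
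\end{example}

To see the obstacle, let $i_1$ accept only $s_{n-1}$, and let every other $i_j$ accept only $s_{j-1}$. The mechanism has to let $i_1,\ldots,i_{n-1}$ trade. Agent $i_n$ then takes $s_{n-1}$ from $i_1$. Recovering it costs $n-1$ displacements, one step to vacate it and one step to take it. With a shorter horizon, $i_1$ never begins.

Other priorities offer shortcuts along chains. The next theorem limits what shortcuts can achieve.\footnote{The weights in the proof are those of the familiar union-by-rank argument. \'Agoston, Dumitrescu, Sagdeev, Singh and Zeng (2024) study a related extremal question, on degrees in ordered nearest neighbor graphs, and use a doubling construction similar to the one in Theorem \ref{T3}.}

\begin{theorem}\label{T2}
Every trading group $X$ with at least two agents contains a chain of depth at least $\log_2\#X$, made of its own agents and objects. Hence $\lambda(F)\geq\log_2\Gamma(F)$ for every $F$, and $\kappa(F)\geq\log_2\Gamma(F)+2$ whenever $\Gamma(F)\geq3$.
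\end{theorem}

\begin{proof}
Let $Y\subseteq X$. A \emph{$Y$-ladder} of length $r\geq0$ is a list $(v_0,\ldots,v_r)$ of distinct members of $X$, with $v_0\in Y$ and $v_1,\ldots,v_r\notin Y$, that has the following property. For each $j\geq1$, agent $v_j$ outranks at $o(v_{j-1})$ every agent of $Y\cup\{v_0,\ldots,v_{j-1}\}$ other than $v_{j-1}$.

We shrink $Y$ one agent at a time. For each $v\in Y$ we maintain a $Y$-ladder that starts at $v$, of length $r(v)$, such that
\[
\sum_{v\in Y}2^{r(v)}\geq\#X.
\]
Initially $Y=X$ and all lengths are zero. While $\#Y\geq2$, choose $v\in Y$ with the smallest $r(v)$. Let $w$ be the agent of $Y\setminus\{v\}$ with the highest priority at $o(v)$. Remove $w$ from $Y$, and replace the ladder of $v$ by $v$ followed by the ladder of $w$.

The new list is a ladder for the smaller set. The condition for $j=1$ holds by the choice of $w$, and the later conditions are those of the old ladder of $w$. The ladders of the other agents remain ladders. The sum changes by $2^{r(w)+1}-2^{r(w)}-2^{r(v)}\geq0$.

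When one agent is left, her ladder has length $r\geq\log_2\#X$. The list $(v_0,o(v_0),v_1,\ldots,o(v_{r-1}),v_r)$ is a chain with no arc $v_a\to v_j$ for $a<j-1$. Its depth is therefore $r$. If $\Gamma(F)\geq3$, then $\lambda(F)\geq2$ and Theorem \ref{T1} applies.
\end{proof}

The logarithmic order is attained. Let $I$ and $S$ both be copies of $\{0,1\}^h$. In the \emph{nested} structure $F^h$, agent $i$ outranks $j$ at $s$ if $i$ agrees with $s$ in the first coordinate where $i$ and $j$ differ. One may think of a city halved repeatedly into districts, with priority going to the agents who share a smaller district with the object.

\begin{theorem}\label{T3}
For $h\geq4$ we have $\Gamma(F^h)=2^h$, $\lambda(F^h)=h$ and
\[
3h-3\lceil\log_2h\rceil-3\;\leq\;\kappa(F^h)\;\leq\;3h+3.
\]
\end{theorem}

\begin{proof}
Each agent has top priority at the object with her own label. So $\Gamma(F^h)=2^h$, and $\lambda(F^h)\geq h$ by Theorem \ref{T2}.

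Take any chain $(v_0,s_1,\ldots,s_r,v_r)$. The \emph{class} of an agent other than $v_r$ is the first coordinate in which she differs from $v_r$. Let $u$ be an agent of the chain of class $c$, and let $v_{j-1}$ be the last agent of the chain of that class. Agents $u$ and $v_{j-1}$ share their first $c$ coordinates, and $v_j$ differs from them in one of these. Since $v_{j-1}$ outranks $v_j$ at $s_j$, so does $u$. Thus one arc leads from $u$ to an agent beyond all members of her class. Following such arcs from $v_0$, we use each class at most once and reach $v_r$ after at most $h$ arcs. Hence $\lambda(F^h)=h$, and Theorem \ref{T1} gives the upper bound.

Put $a=\lceil\log_2h\rceil$, $p=2^a$ and $d=h-a\geq2$. Split the agents and objects into $p$ districts according to their first $a$ coordinates. Each district is a trading group of $2^d$ agents, so it contains a chain of depth at least $d$. These chains are separated. Since $p\geq d$, Lemma \ref{L1} gives $\kappa(F^h)>3d-4$.
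\end{proof}

Thus the factor $3$ in Theorem \ref{T1} is not an artifact of our schedule. At the nested priorities every strategy-proof mechanism incurs it asymptotically.

\section{Discussion}

\subsection{Random priorities}

Most priority structures are much closer to Example \ref{Ex1} than to the nested ones.

\begin{theorem}
Let $m=n\geq36$, and draw the orders $F_s$ independently and uniformly. Then $\kappa(F)>n/36$ with probability at least $1-0.98^n$.
\end{theorem}

\begin{proof}
Put $r=\lfloor n/36\rfloor$ and fix a set $X$ of $3r$ agents. For each object, draw an arc from its highest-priority member of $X$ to its second highest. A directed path in this graph, with the corresponding objects, is a chain whose depth equals its number of arcs.

Given two disjoint $r$-subsets of $X$, each object yields an arc from the first to the second with probability at least $1/9$. There are at most $3^{3r}$ such ordered pairs. So all of them are joined by an arc, except with probability at most $3^{n/12}(8/9)^n<0.98^n$.

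Suppose they all are. We use the depth-first search argument of Ben-Eliezer, Krivelevich and Sudakov (2012). During the search, $X$ is split into unvisited vertices, finished vertices and a stack that forms a directed path. No arc leads from a finished vertex to an unvisited one. Each operation raises the number of finished minus unvisited vertices by one, so at some moment the two sets have equal size. That size is below $r$, and the stack then has at least $r+2$ vertices. Hence $\lambda(F)\geq r+1\geq2$, and Theorem \ref{T1} applies.
\end{proof}

\subsection{A single horizon}

Theorem \ref{T1}(ii) assumes efficiency or farsighted stability. This assumption cannot be dropped. If $k$ is known exactly, idle moves can push the consequences of a claim beyond the claimant's horizon.

\begin{theorem}\label{T5}
Let $k\geq4$. If at least $k-1$ objects are vacant at $\mu^D$, then $\{\mu^D\}$ is a horizon-$k$ vNM stable set. In particular, DA is horizon-$k$ stable whenever $m\geq n+k-1$.
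\end{theorem}

\begin{proof}
We use the Blocking Lemma (Gale and Sotomayor, 1985). It states that if $\mu$ is individually rational and the set $H$ of agents who prefer $\mu$ to $\mu^D$ is nonempty, then there are $x\notin H$ and $j\in H$ such that $x$ prefers the object $\mu(j)$ to $\mu(x)$ and outranks $j$ there.

Call an agent \emph{low}, \emph{placed} or \emph{high} if her current match is worse than, equal to or better than her DA match. By stability, an agent can always take her DA object from a high agent. Start from any matching other than $\mu^D$.

\medskip\noindent\emph{Step 1. Low agents.} Choose a low agent $i_1$, if there is one. Let $i_{j+1}$ be the holder of the object $\mu^D(i_j)$, for as long as such a holder exists, is low and is not yet listed. This gives $i_1,\ldots,i_r$. First $i_1$ leaves, if she holds an object. Then, for $j=2,\ldots,r$, agent $i_j$ leaves and $i_{j-1}$ takes her DA object. Finally $i_r$ takes her DA object, if she has one. It is then vacant or held by a high agent.

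Every mover is low when she moves and is placed at most three steps later. No placed agent is disturbed. We repeat this until we reach a matching $\mu^*$ with no low agent.

\medskip\noindent\emph{Step 2. High agents.} Suppose that nobody is low and somebody is high. By stability, each high agent holds the DA object of another agent, who must also be high. So the high agents permute their DA objects. Choose $x$ and $j$ by the Blocking Lemma, and run the following \emph{round}.

Agent $x$ takes the object of $j$. Agent $j$ takes in turn $k-1$ objects that are vacant at $\mu^D$. She is low at each of them, by stability. She then takes her DA object. Each agent displaced from then on takes her own DA object, if she has one. The last agent to be displaced is $x$. After the round nobody is low and fewer agents are high, so finitely many rounds lead to $\mu^D$.

\medskip\noindent\emph{Step 3. Verification.} The first move of a round is evaluated after step $k$ of that round, when $x$ still holds the better object. Every other move is made by a low agent who has been placed by the time the move is evaluated. A placed agent can become low again only in a later round that she starts, and only after step $k$ of that round. By then all her earlier moves have been evaluated. So every move is improving.

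Let $\alpha$ count the agents who are high at $\mu^*$ and currently hold their object under $\mu^*$. Let $\beta$ count the placed agents. The number $\alpha$ never rises, and it falls at the first move of each round. The number $\beta$ falls only at those moves. While both are constant, either agents only leave, or $j$ visits different objects. Hence the matchings are distinct.
\end{proof}

Adding objects never lowers the depth. For each $k\geq4$, Theorem \ref{T5} therefore gives a strategy-proof, horizon-$k$ stable mechanism at priority structures of arbitrarily large depth.

\subsection{Conclusion}

For a designer who needs strategy-proofness, and stability at all profiles and all horizons above a threshold, the priorities matter much more than the mechanism. Replacing TTC lowers the threshold by at most a factor of three, up to an additive constant. Changing the priorities moves it between order $n$ and order $\log n$, even when cycles of all $n$ agents remain possible.

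We leave two questions open. The first is whether TTC attains $\kappa(F)$ exactly for every $F$. The second concerns the least value of $\kappa(F)$ among structures with $\Gamma(F)=2^h$. We have placed it between $h+2$ and $3h+3$ for $h\geq4$, but have not determined its leading constant.

\section*{References}

\begin{description}
\item Abdulkadiro\u{g}lu, A., Y.K. Che, P.A. Pathak, A.E. Roth, and O. Tercieux (2020), ``Efficiency, justified envy, and incentives in priority-based matching'', \textit{American Economic Review: Insights} 2, 425--442.

\item Abdulkadiro\u{g}lu, A., and T. S\"onmez (2003), ``School choice: A mechanism design approach'', \textit{American Economic Review} 93, 729--747.

\item \'Agoston, P., A. Dumitrescu, A. Sagdeev, K. Singh, and J. Zeng (2024), ``Maximizing the maximum degree in ordered nearest neighbor graphs'', arXiv:2406.08913.

\item Atay, A., A. Mauleon, and V. Vannetelbosch (2022a), ``Limited farsightedness in priority-based matching'', arXiv:2212.07427.

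\item Atay, A., A. Mauleon, and V. Vannetelbosch (2022b), ``School choice with farsighted students'', arXiv:2212.07108.

\item Atay, A., A. Mauleon, and V. Vannetelbosch (2025), ``Limited farsightedness in priority-based matching'', \textit{Journal of Public Economic Theory} 27, e70044.

\item Ben-Eliezer, I., M. Krivelevich, and B. Sudakov (2012), ``The size Ramsey number of a directed path'', \textit{Journal of Combinatorial Theory, Series B} 102, 743--755.

\item Do\u{g}an, B., and L. Ehlers (2022), ``Robust minimal instability of the top trading cycles mechanism'', \textit{American Economic Journal: Microeconomics} 14, 556--582.

\item Do\u{g}an, B., and L. Ehlers (2023), ``Existence of myopic-farsighted stable sets in matching markets'', working paper version.

\item Gale, D., and L.S. Shapley (1962), ``College admissions and the stability of marriage'', \textit{American Mathematical Monthly} 69, 9--15.

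\item Gale, D., and M. Sotomayor (1985), ``Some remarks on the stable matching problem'', \textit{Discrete Applied Mathematics} 11, 223--232.

\item Kesten, O. (2006), ``On two competing mechanisms for priority-based allocation problems'', \textit{Journal of Economic Theory} 127, 155--171.

\item Ma, J. (1994), ``Strategy-proofness and the strict core in a market with indivisibilities'', \textit{International Journal of Game Theory} 23, 75--83.

\item Morrill, T. (2013), ``An alternative characterization of top trading cycles'', \textit{Economic Theory} 54, 181--197.

\item Troyan, P., D. Delacr\'etaz, and A. Kloosterman (2020), ``Essentially stable matchings'', \textit{Games and Economic Behavior} 120, 370--390.
\end{description}

\end{document}
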